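# A Short Proof of the Error Bound for Sparsity Pursuit in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

A preference matrix with sparse latent factors can be estimated from incomplete ratings by $L_0$-penalized likelihood. The main theorem of Zhu, Shen, and Ye (2016) bounds the squared Hellinger error of this estimate by $s_0\log\{(M+U)K/s_0\}/|\Omega|$, with an exponential tail. Here $s_0$ of the $(M+U)K$ factor entries are nonzero, and $|\Omega|$ ratings are observed. This article gives a short, self-contained proof that uses no covering numbers, truncation, chaining, or peeling. We replace each factor of the likelihood ratio by a linear one, expand the product, and count monomials. The resulting constants are explicit and do not depend on the observation probabilities. We also show that the rate relies on the model's parametrization through the mean: under smoothness of the likelihood alone, no estimator attains it in general.

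KEY WORDS: Contraction; Hellinger distance; Matrix completion; Penalized likelihood; Polynomial method; Sparse factorization.

## 1. INTRODUCTION

A recommender system must predict the ratings of $U$ users for $M$ items after seeing only a small fraction of them. Latent factor models make this possible by writing the preference matrix as a product of two thin matrices. Zhu, Shen, and Ye (2016), hereafter ZSY, added user and item predictors to this model and penalized the number of nonzero factor entries. Their Theorem 1 says that the error is of the order of the cost of locating those entries. In particular, estimating their values costs no further logarithm of the size of the matrix.

There are two established routes to bounds of this kind. The first estimates the bracketing entropy of the model and applies a large deviation inequality for likelihood ratios (Wong and Shen 1995; Shen 1998). That inequality rests on truncation, Bernstein's inequality, and chaining, and its application requires peeling over the distance and the penalty. The second route puts the parameters on a grid and sums over the grid (Barron and Cover 1991). It is short, but pays a logarithm for each parameter, as in the sparse factor bounds of Soni et al. (2016).

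This logarithm is hard to remove, because nearby matrices need not have nearby sparse factors. It appears in the least squares bounds of Klopp et al. (2019) for real-valued factors, and in the covering bounds of Zhang and Kileel (2023) for images of polynomial maps. For Gaussian mixtures, Wang and Li (2026) removed a similar logarithm using complex geometry and chaining.

Our proof reaches the rate of ZSY through two elementary lemmas. The first is a multiplicative analogue of the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12), and borrows their method of changing one coordinate at a time. The second bounds a supremum by the square root of the dimension of a space of polynomials. This idea is classical, and our use of it is closest to Barvinok (2002). In collaborative filtering, Srebro, Alon, and Jaakkola (2005) had already exploited the polynomial parametrization to count sign patterns. The remaining ingredients are standard: averaging a likelihood ratio with one (Birgé and Massart 1993), and summing a fractional power of it over models (Barron and Cover 1991; Zhang 2006). No result from these works is assumed.

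Section 2 describes the model and the estimate. Section 3 states the results and relates them to the original formulation. Section 4 discusses the argument, and Section 5 gives all proofs.

## 2. PARTIAL LATENT MODELS AND THE $L_0$-METHOD

### 2.1 Partial Latent Models

Index the $N=MU$ user–item pairs by $\omega=(j,i)$. Given predictors $\boldsymbol x_j\in\mathbb R^{U_0}$ and $\boldsymbol y_i\in\mathbb R^{M_0}$, the preference matrix $\boldsymbol\Theta(\gamma)$ has entries

$$\theta_\omega(\gamma)=\boldsymbol x_j^T\boldsymbol\alpha+\boldsymbol\beta^T\boldsymbol y_i+\boldsymbol a_j^T\boldsymbol b_i,\qquad \boldsymbol a_j,\boldsymbol b_i\in\mathbb R^K. \tag{1}$$

The parameter $\gamma$ consists of $q=U_0+M_0$ regression coefficients and $p=(M+U)K$ latent coordinates. Each $\theta_\omega$ is a polynomial of degree at most two in $\gamma$.

Let $\gamma$ range over a set $\Gamma\subset\mathbb R^{q+p}$, and let $I$ be an interval containing every $\theta_\omega(\gamma)$. ZSY impose a rank condition and bound all parameters and predictors by a constant $L$, so that $I$ can be taken compact. Our main result does not depend on the shape of $\Gamma$.

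The true matrix is $\boldsymbol\Theta_0=\boldsymbol\Theta(\gamma_0)=(\theta^0_\omega)$, with $\gamma_0\in\Gamma$. The rating $r_\omega$ has density $g(\cdot,\theta^0_\omega)$ with respect to a measure $\nu$. It is observed when a Bernoulli$(\delta_\omega)$ variable $z_\omega$ equals one. All these variables are independent, and $\Omega=\{\omega:z_\omega=1\}$. Write

$$\rho^2(\theta,\theta')=\int\{g^{1/2}(r,\theta)-g^{1/2}(r,\theta')\}^2\,d\nu(r).$$

The ratings in ZSY (Section 2.1) follow a generalized linear model with mean $\theta$. We use only one consequence of this: for some $\kappa>0$,

$$\rho(\theta,\theta')\ge\kappa|\theta-\theta'|,\qquad\theta,\theta'\in I. \tag{2}$$

To see this, let $\sigma^2$ bound the second moment of a rating over $I$, and write $g,g'$ for the two densities. By the Cauchy–Schwarz inequality,

$$|\theta-\theta'|=\Big|\int r(\sqrt g+\sqrt{g'})(\sqrt g-\sqrt{g'})\,d\nu\Big|\le2\sigma\rho(\theta,\theta').$$

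The same calculation gives (2) when the mean is a function of $\theta$ whose derivative is bounded away from zero on $I$. This covers the logistic and proportional odds models.

### 2.2 Sparsity Pursuit

Let $s(\gamma)$ count the nonzero latent coordinates of $\gamma$. The $L_0$-estimate is $\hat{\boldsymbol\Theta}=\boldsymbol\Theta(\hat\gamma)$, where $\hat\gamma$ is a measurable minimizer over $\Gamma$ of

$$-\sum_{\omega\in\Omega}\log g(r_\omega,\theta_\omega(\gamma))+\lambda s(\gamma). \tag{3}$$

As in ZSY, a minimizer is assumed to exist.

Let $s_0\ge1$ be any upper bound on $s(\gamma_0)$. For the theorem of ZSY, $\gamma_0$ is a sparsest factorization, which requires $K$ to be at least the true latent rank. Their degree of sparseness is then a valid choice of $s_0$, whether or not predictor columns are counted in it.

## 3. THEORY

### 3.1 Main Results

The squared Hellinger distance between the laws of the observed data at $\omega$ is $\delta_\omega\rho^2(\theta_\omega,\theta^0_\omega)$. We measure the error by its average,

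$$h^2(\boldsymbol\Theta,\boldsymbol\Theta_0)=\frac1N\sum_\omega\delta_\omega\,\rho^2(\theta_\omega,\theta^0_\omega),$$

and abbreviate $\hat h=h(\hat{\boldsymbol\Theta},\boldsymbol\Theta_0)$. Define

$$\ell_0=\max\Big\{1,\log\frac{(M+U)K}{s_0}\Big\},\qquad \varepsilon^2=\frac{s_0\ell_0}{N},\qquad \varepsilon^2_{0,|\Omega|}=\frac{s_0\ell_0}{|\Omega|}.$$

The rate of ZSY is $\varepsilon_{0,|\Omega|}$, and $\varepsilon\le\varepsilon_{0,|\Omega|}$ always.

**Assumption A (Smoothness).** There is a function $G\ge0$ with $\int G^2d\nu\le d_0^2$ such that

$$|g^{1/2}(r,\theta)-g^{1/2}(r,\theta')|\le G(r)|\theta-\theta'|,\qquad\theta,\theta'\in I.$$

Decreasing $\kappa$ if necessary, we take $\kappa\le d_0$.

**Theorem 1 (Error of the $L_0$-estimate).** *In the model of Section 2, suppose that Assumption A holds. Put $\eta=2^{-12}\kappa^2/d_0^2$, let $\lambda=c_3\ell_0$ with $c_3\ge2/\eta$, and set $C=12c_3+8(1+q/s_0)/\eta$. Then, for all $M,U,K$ and all $x\ge0$,*

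$$P\Big(\hat h^2\ge C\varepsilon^2+\frac{8x}{\eta N}\Big)\le2\exp(-s_0\ell_0-x). \tag{4}$$

*In particular,*

$$P\big(\hat h\ge\sqrt C\,\varepsilon_{0,|\Omega|}\big)\le2\exp\big(-|\Omega|\varepsilon^2_{0,|\Omega|}\big). \tag{5}$$

*Moreover, $\hat h=O_p(\varepsilon)$ and $E\hat h^k=O(\varepsilon^k)$ for every real $k\ge1$, with constants depending only on $C$ and $k$.*

The ratio $q/s_0$ is bounded when the number of predictors is fixed. The denominator $N$ in $\varepsilon^2$ reflects the weights $\delta_\omega$ in $h^2$. If all the $\delta_\omega$ are equal, the unweighted average of $\rho^2$ has rate $s_0\ell_0/E|\Omega|$, however small the observation probability. By (2), so does the mean squared error of the entries of $\hat{\boldsymbol\Theta}$.

The proof rests on two lemmas, in which $\omega$ runs over any finite set. The first replaces Lipschitz factors by linear ones.

**Lemma 1 (Linearization of a product).** *Let $T$ be finite, and let $w:T\to[0,\infty)$ and $t_\omega:T\to\mathbb R$ be nonrandom. Let the pairs $(Y_\omega(\cdot),W_\omega)$ be independent, with $W_\omega\ge0$. Suppose that, for all $u,v\in T$,*

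$$Y_\omega(u)\ge\tfrac12,\qquad EY_\omega(u)=1,\qquad|Y_\omega(u)-Y_\omega(v)|\le W_\omega|t_\omega(u)-t_\omega(v)|.$$

*Let $\xi_\omega=\pm4W_\omega$, with fair signs independent of each other and of everything else. Then*

$$E\max_{u\in T}w(u)\prod_\omega Y_\omega(u)\le E\max_{u\in T}w(u)\prod_\omega|1+\xi_\omega t_\omega(u)|.$$

The second bounds a product of linear factors in terms of the number of parameters, regardless of the number of factors.

**Lemma 2 (Counting monomials).** *Let the $\xi_\omega$ be independent, with mean zero and finite variance. Let the $t_\omega$ be polynomials of degree at most two on $\mathbb R^m$, and put $V(u)=\sum_\omega t_\omega(u)^2E\xi_\omega^2$. Then*

$$E\sup_{u\in\mathbb R^m}e^{-8V(u)}\prod_\omega|1+\xi_\omega t_\omega(u)|\le2\cdot2^{m/2}.$$

### 3.2 Relation to the Original Statement

Theorem 1 gives the tail bound, the stochastic order, and the moment bounds of ZSY. Four points in their formulation require interpretation.

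First, their displayed definition of the distance has no square root and so equals our $h^2$, whereas their Section 4.2 treats it as $h$. We prove the faster rate, which corresponds to the second reading, with a constant $\sqrt C$ in the threshold. For the distance as displayed, (5) gives their inequality (19) with threshold exactly $\varepsilon_{0,|\Omega|}$ once $\varepsilon_{0,|\Omega|}\le1/C$. Their regime is $\varepsilon_{0,|\Omega|}\to0$.

Second, their logarithm is not bounded below by one. It equals $\ell_0$ when $s_0\le p/e$, and has the same order whenever $s_0/p$ stays away from one. Some lower bound is necessary. If $K=1$, there are no predictors, and $\boldsymbol\Theta_0$ has no zero entry, then $s_0=p$ and the unmodified rate would assert exact recovery from noisy data.

Third, their tuning value $c_3\varepsilon^2_{0,|\Omega|}/s_0$ is our $\lambda/|\Omega|$. We thus read it as the penalty level for the loss averaged over the observations.

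Fourth, they state Assumption A for the joint density of $(r_\omega,z_\omega)$. This density is $\delta_\omega g$ when the rating is observed and is free of $\theta$ otherwise, so the Lipschitz conditions agree up to the factor $\delta_\omega^{1/2}$. They write the size condition as $EG\le d_0$, which we read as a bound in $L^2(\nu)$. A bound on the expectation alone could always be arranged by changing the dominating measure, since replacing $\nu$ by $(1+G^2)\nu$ makes $G\le1$.

This reading excludes none of their models. If ratings take finitely many values, every finite $G$ is square integrable. For an exponential family $g\propto e^{\zeta(\theta)r}$, suppose that $\zeta$ is continuously differentiable and maps the compact interval $I$ onto $[\zeta_-,\zeta_+]$, in the interior of the natural parameter space. Then a multiple of $(1+|r|)(e^{\zeta_-r/2}+e^{\zeta_+r/2})$ serves as $G$.

### 3.3 Smoothness Alone

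Property (2) comes from the model rather than from Assumption A. The next result describes what remains true without it. It is not used in the proof of Theorem 1.

**Theorem 2 (Bounds without the mean parametrization).** *Suppose that Assumption A holds, but not necessarily (2), and that all parameters and predictors are bounded by $L$. Constants may depend on $d_0,L,q,K$, and $c_3$.*

*(a) If $\lambda=c_3\ell_0$ with $c_3\ge8$, then $P(\hat h^2\ge\varepsilon)\le\exp(-s_0\ell_0)$ whenever $\varepsilon$ is sufficiently small.*

*(b) If $\lambda=c_3\log p$ with $c_3\ge12$, then $\hat h^2=O_p(s_0\log p/N)$.*

*(c) There are a family $g$, satisfying Assumption A with $G\equiv1$, and a constant $c>0$ with the following property. Let $M=U=n$, $q=0$, $L=1$, and $\delta_\omega\equiv1$, and fix $K\ge1$. For every sequence of estimators $\tilde{\boldsymbol\Theta}$, there are rank-one matrices $\boldsymbol\Theta_0$ with $s_0=2n$ such that*

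$$P\{h^2(\tilde{\boldsymbol\Theta},\boldsymbol\Theta_0)\ge c\,n^{-1}\log n\}\to1.$$

Part (a) shows that the inequality of ZSY for the distance as displayed needs only smoothness. In part (c), $\varepsilon^2_{0,|\Omega|}$ is of order $1/n$. Hence, for the Hellinger distance itself, every proof of their rate must use some property of the model beyond Assumption A, and the logarithm in (b) cannot be removed.

## 4. DISCUSSION

The proof of Theorem 1 uses the arithmetic–geometric mean, Cauchy–Schwarz, and Markov inequalities, together with a count of monomials. That count replaces both the entropy calculation and chaining. It is insensitive to the size and conditioning of the factors, which is why no extra logarithm appears. Because the likelihood ratio is kept as a product, second moments suffice and nothing is truncated. Because the distance and the penalty stay in the exponent, no peeling is needed. This comparison is with the entropy route described in Section 1. We have not seen the online supplement containing the proof of ZSY, and use nothing from it.

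The numerical constants have not been optimized. They depend on the rating distribution only through $d_0/\kappa$, which may grow with the length of $I$. Like the original theorem, Theorem 1 concerns a global minimizer of the exact $L_0$-cost. It does not address the stationary points found by the algorithms of ZSY, or their separate theorem on the $L_1$- and $L_2$-methods.

## 5. TECHNICAL PROOFS

**Proof of Lemma 1.** It suffices to treat one factor. Indeed, we can then replace the factors one at a time, conditioning on all the others and absorbing their nonnegative product into $w$.

Drop the index $\omega$. The case $w\equiv0$ is trivial, so rescale to have $\max w=w(v)=1$ for a nonrandom $v\in T$. Put

$$\psi(y)=\max_uw(u)|1+yt(u)|,\qquad D=\psi(4W)+\psi(-4W)-2.$$

Evaluating both maxima at $v$ gives $D+2\ge2\max\{1,4W|t(v)|\}$. Hence

$$D\ge0,\qquad4W|t(v)|\le1+D/2. \tag{6}$$

Fix $u$, and write $w=w(u)$ and $\Delta=|t(u)-t(v)|$. Choose $y=\pm4W$ so that $y\{t(u)-t(v)\}=4W\Delta$. Evaluating $\psi(y)$ at $u$ and $\psi(-y)$ at $v$ gives

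$$D\ge w\{1+yt(u)\}+\{1-yt(v)\}-2=4wW\Delta-(1-w)\{1+yt(v)\}.$$

By (6), it follows that $4wW\Delta\le D+(1-w)(2+D/2)\le2D+2(1-w)$. Since $Y(v)\ge1/2$,

$$wY(u)-Y(v)\le wW\Delta-(1-w)Y(v)\le D/2.$$

Maximize over $u$ and take expectations. As $EY(v)=1$, we obtain

$$E\max_uw(u)Y(u)\le1+ED/2=E\psi(\xi).\qquad\square$$

**Proof of Lemma 2.** Expand the product as

$$\prod_\omega\{1+\xi_\omega t_\omega(u)\}=\sum_{k\ge0}Q_k(u),\qquad Q_k(u)=\sum_{|F|=k}\ \prod_{\omega\in F}\xi_\omega t_\omega(u).$$

Products over distinct sets $F$ are orthogonal in $L^2(P)$, so

$$EQ_k(u)^2=\sum_{|F|=k}\ \prod_{\omega\in F}t_\omega(u)^2E\xi_\omega^2\le\frac{V(u)^k}{k!}\le16^{-k}e^{16V(u)}.$$

As a polynomial of degree at most $2k$ in $m$ variables, $Q_k$ has at most $\binom{m+2k}{m}\le2^{m+2k}$ coefficients. Each is a square integrable random variable. Let $Z_1,\dots,Z_n$ be an orthonormal basis of their span in $L^2(P)$, so that $n\le2^{m+2k}$.

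Outside one null set, $Q_k(u)=\sum_lc_l(u)Z_l$ for all $u$, where the $c_l(u)$ are nonrandom and $\sum_lc_l(u)^2=EQ_k(u)^2$. By the Cauchy–Schwarz inequality,

$$\sup_ue^{-8V(u)}|Q_k(u)|\le4^{-k}\Big(\sum_lZ_l^2\Big)^{1/2}.$$

The right side has expectation at most $4^{-k}\sqrt n\le2^{m/2}2^{-k}$. Summing over $k$ proves the lemma. $\square$

**Proof of Theorem 1.** Define

$$t_\omega(\gamma)=\theta_\omega(\gamma)-\theta_\omega^0,\qquad h_\omega^2(\gamma)=\delta_\omega\rho^2(\theta_\omega(\gamma),\theta^0_\omega),\qquad H^2(\gamma)=\sum_\omega h^2_\omega(\gamma),$$

so that $H^2(\hat\gamma)=N\hat h^2$. Let

$$R_\omega(\gamma)=\{g(r_\omega,\theta_\omega(\gamma))/g(r_\omega,\theta^0_\omega)\}^{1/2}\quad\text{if }z_\omega=1,$$

and $R_\omega(\gamma)=1$ otherwise. The denominator is almost surely positive. Then $ER_\omega=1-h_\omega^2/2$, and the log-likelihood ratio is $\Lambda=2\sum_\omega\log R_\omega$.

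*Step 1: Centering the factors.* This step is valid for any $0<\eta\le1/2$. Put

$$Y_\omega=1+\eta(R_\omega-ER_\omega)=\eta R_\omega+\eta(1+h_\omega^2/2)+(1-2\eta).$$

Then $EY_\omega=1$ and $Y_\omega\ge1-\eta\ge1/2$. The weighted arithmetic–geometric mean inequality gives $Y_\omega\ge R_\omega^\eta(1+h_\omega^2/2)^\eta$. Since $h_\omega^2\le2$ and $1+y\ge e^{y/2}$ on $[0,1]$,

$$\prod_\omega Y_\omega\ge\exp(\eta\Lambda/2+\eta H^2/4). \tag{7}$$

By Assumption A, $R_\omega$ is a Lipschitz function of $t_\omega$ with constant

$$X_\omega=z_\omega G(r_\omega)/g^{1/2}(r_\omega,\theta^0_\omega),\qquad EX_\omega^2\le\delta_\omega d_0^2.$$

Hence $Y_\omega$ is Lipschitz in $t_\omega$ with constant $W_\omega=\eta(X_\omega+EX_\omega)$, and $EW_\omega^2\le4\eta^2\delta_\omega d_0^2$.

*Step 2: A fixed support.* For a set $S$ of latent coordinates, let $\Gamma_S$ consist of those $\gamma\in\Gamma$ whose latent support is $S$. On $\Gamma_S$, each $t_\omega$ is a polynomial of degree at most two in $q+|S|$ variables. Take $\xi_\omega=\pm4W_\omega$ as in Lemma 1, and $V$ as in Lemma 2. By (2) and the choice of $\eta$,

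$$8V\le2^9\eta^2d_0^2\sum_\omega\delta_\omega t_\omega^2\le2^9\eta^2(d_0/\kappa)^2H^2=\eta H^2/8.$$

Apply (7), then Lemma 1 with $w=e^{-8V}$, and then Lemma 2:

$$E\sup_{\Gamma_S}e^{\eta\Lambda/2+\eta H^2/8}\le E\sup_{\Gamma_S}e^{-8V}\prod_\omega Y_\omega\le E\sup_{\Gamma_S}e^{-8V}\prod_\omega|1+\xi_\omega t_\omega|\le2(\sqrt2)^{q+|S|}. \tag{8}$$

All the functions here are continuous in $\gamma$. Lemma 1 therefore extends to $\Gamma_S$ by monotone convergence along finite sets increasing to a countable dense subset.

*Step 3: Summing over supports.* Comparing the cost (3) at $\hat\gamma$ and at $\gamma_0$ gives $\Lambda(\hat\gamma)+\lambda\{s_0-s(\hat\gamma)\}\ge0$. Consequently,

$$e^{\eta N\hat h^2/8}\le\sum_Se^{\eta\lambda(s_0-|S|)/2}\sup_{\Gamma_S}e^{\eta\Lambda/2+\eta H^2/8}, \tag{9}$$

where empty sets $\Gamma_S$ contribute zero. By (8) and the binomial theorem,

$$Ee^{\eta N\hat h^2/8}\le2^{1+q/2}e^{\eta\lambda s_0/2}\big(1+\sqrt2\,e^{-\eta\lambda/2}\big)^p.$$

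Since $\eta\lambda/2\ge\ell_0$, we have $e^{-\eta\lambda/2}\le s_0/p$ and $\eta\lambda\ge2$. The last factor is thus at most $e^{\sqrt2s_0}\le e^{\eta\lambda s_0}$, and

$$Ee^{\eta N\hat h^2/8}\le2\exp\big(q+\tfrac32\eta c_3s_0\ell_0\big)\le2\exp\big(\eta Cs_0\ell_0/8-s_0\ell_0\big).$$

Markov's inequality gives (4), and taking $x=0$ gives (5). Finally, $8/(\eta N)\le C\varepsilon^2$, so (4) implies $P\{\hat h^2\ge C\varepsilon^2(1+x)\}\le2e^{-x}$. This gives the stochastic order and, on integration, the moment bounds. $\square$

**Proof of Theorem 2.** Step 1 and inequality (9) do not use (2), and we apply them with $\eta=1/2$. For an integer $J\ge1$, partition $\Gamma_S$ into at most $J^{q+|S|}$ pieces of sup-norm diameter at most $2L/J$. On each piece, $\theta_\omega$ varies by at most $2L^2(q+2K)/J$. Put $B=2d_0L^2(q+2K)$.

Compare each $Y_\omega$ with its value at a fixed point of the piece. By independence and $EW_\omega\le d_0$, the supremum of $\prod_\omega Y_\omega$ over the piece has expectation at most $(1+B/J)^N$. Then (7) and (9) give

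$$\log Ee^{N\hat h^2/16}\le\frac{\lambda s_0}4+\frac{BN}J+q\log J+p\log(1+Je^{-\lambda/4}). \tag{10}$$

(a) Suppose that $\varepsilon\le1$, and take $J=\lceil\varepsilon^{-4/3}\rceil$. Since $e^{-\lambda/4}\le(s_0/p)^2$ and $\log(1+y)\le\sqrt y$, the last two terms of (10) total at most $(q+s_0)\sqrt J$. As $1\le s_0\le N\varepsilon^2$, the right side of (10) is at most $C'N\varepsilon^{4/3}$ for a constant $C'$. Hence

$$P(\hat h^2\ge\varepsilon)\le\exp(C'N\varepsilon^{4/3}-N\varepsilon/16),$$

which is at most $\exp(-N\varepsilon^2)=\exp(-s_0\ell_0)$ for small $\varepsilon$.

(b) Take $J=N\le p^2$. Then $Je^{-\lambda/4}\le1/p$, and the right side of (10) is $O(s_0\log p)$. Markov's inequality gives the claim.

(c) Let $\nu$ be Lebesgue measure on $[0,1]$, and let $\phi_1,\phi_2,\dots$ be the Rademacher functions. They are orthonormal, have mean zero, and take the values $\pm1$. For $k\ge1$, define

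$$g(r,\theta)=1+\min\Big\{\theta-\frac1{k+1},\ \frac1k-\theta\Big\}\phi_k(r),\qquad\frac1{k+1}\le\theta\le\frac1k,$$

and let $g(r,\theta)=1$ for $\theta\notin(0,1]$. Then $3/4\le g\le5/4$ and $g$ is $1$-Lipschitz in $\theta$, so Assumption A holds with $G\equiv1$. At the midpoint $\mu_k$ of the $k$th interval, the density is $g_k=1+v_k\phi_k$, where $v_k=1/\{2k(k+1)\}$.

Let $m$ be the least integer with $m^4\log m\ge n$, so that $m^{-4}\sim(\log n)/(4n)$. For distinct $k,l\in\{m+1,\dots,2m\}$,

$$\frac1{12m^2}\le v_k\le\frac1{2m^2},\qquad\rho^2(\mu_k,\mu_l)\ge\frac{v_k^2+v_l^2}5\ge\frac1{360m^4}. \tag{11}$$

Draw $k_1,\dots,k_n$ independently and uniformly from this range, and set $\theta^0_{ji}=\mu_{k_j}$. This matrix has rank one, with factors $(\mu_{k_j})_j$ and $(1,\dots,1)$, and $s_0=2n$.

The ratings outside row $j$ are independent of $k_j$ and of the ratings in row $j$. Any rule therefore guesses $k_j$ correctly with probability at most

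$$\frac1m\int\max_kg_k^{\otimes n}\le\frac1m\Big\{\sum_k\int(g_k^{\otimes n})^2\Big\}^{1/2}=\frac1m\Big\{\sum_k(1+v_k^2)^n\Big\}^{1/2}\le m^{-3/8}.$$

Given $\tilde{\boldsymbol\Theta}$, guess $k_j$ by minimizing $\sum_i\rho^2(\tilde\theta_{ji},\mu_k)$ over $k$. By (11) and the triangle inequality, a wrong guess implies

$$\sum_i\rho^2(\tilde\theta_{ji},\mu_{k_j})\ge\frac{n}{1440m^4}.$$

By Markov's inequality, at least half the guesses are wrong with probability at least $1-2m^{-3/8}$. On that event, $h^2(\tilde{\boldsymbol\Theta},\boldsymbol\Theta_0)\ge1/(2880m^4)$. This probability is an average over $(k_1,\dots,k_n)$, so the same bound holds for some fixed choice of them. $\square$
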